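\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{\LARGE\bf A Short Proof and a Correction of the Optimality Condition\\
for Distributionally Robust Probabilistic Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust probabilistic prediction (DRPP) seeks the predictive density with the best worst-case log score when the drift and the noise of a stochastic system are uncertain.
The main theorem of Xu and He states that an optimal density lies in a quadratic exponential family and is Gaussian at the last step.
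However, this statement is false in general: we give a scalar example whose unique optimal predictor is bimodal.
We prove a corrected condition, valid at every level of ambiguity, using one subgradient and one normalization. It reduces to the original statement whenever the current drift is known.
The Noise-DRPP theorem and the value function upper bound are proved at full strength, each in a few lines.
Finally, we find the best Gaussian predictor by a convex program. It is optimal among all one-step predictors when the ambiguity is small, and we give the exact threshold in dimension one.
\end{abstract}

\section{Introduction}
\subsection{Background}
A probabilistic predictor for a stochastic dynamical system (SDS) announces a probability density function (pdf) for the next state. Its score is the logarithm of this pdf at the realized state. Xu and He \cite{xuhe} introduced DRPP, where an adversary chooses the drift from a ball and the noise law from a set defined by two moments.

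Their main theorem is an optimality condition \cite[Thm.~2]{xuhe}: the logarithm of an optimal pdf, plus the value of the remaining steps, is a quadratic polynomial. It is used to pass from function spaces to Euclidean spaces, and both of their predictors, Noise-DRPP and Eig-DRPP, are derived from it.

\subsection{Motivation}
The proof in \cite[Apps.~B, C]{xuhe} writes the constraints as matrix inequalities, forms a Lagrangian with ten multiplier blocks, and invokes conic strong duality. Noise-DRPP then requires a second dual problem and three nested maximizations \cite[Apps.~F, G]{xuhe}.

Yet the shape of the constraints is irrelevant to the optimality condition. What matters is that they confine the first two moments to a convex set. Arguing from this property shortens the proof. It also exposes a gap, because the property holds for each fixed drift but not for the union over all drifts.

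\subsection{Contributions}
Theorem 2 of \cite{xuhe} cannot be proved as stated, since it is false. Our results are the following, and none of them relies on a lemma or theorem of \cite{xuhe}.
\begin{itemize}
\item We give a short proof of a corrected optimality condition, with one quadratic for each drift (Theorem~\ref{thm:main}). If the drift at the current state is known, it is exactly \cite[Thm.~2]{xuhe}, for every time step and whatever the ambiguity at later states. Theorem~\ref{thm:cex} shows that this hypothesis cannot be dropped.
\item We prove \cite[Thms.~3, 4]{xuhe} in full from Gibbs' inequality alone (Theorem~\ref{thm:noise} and Lemma~\ref{lem:upper}).
\item We determine the best Gaussian predictor (Theorem~\ref{thm:gauss}), which corrects \cite[Thms.~5, 6]{xuhe}. We then recover the Gaussian clause of \cite[Thm.~2]{xuhe} for small ambiguity in every dimension, and on its exact range of validity in dimension one (Theorem~\ref{thm:range}).
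\end{itemize}

\subsection{Organization}
Section II discusses earlier work, and Sections III and IV fix the tools and the problem. Section V contains the main proof and the counterexample. Sections VI and VII treat the predictors behind the upper and lower bounds. Section VIII concludes.

\section{Related Work}
The tools used below are classical and come from three areas.

\paragraph{Maximum entropy and robust prediction}
Tops{\o}e \cite{topsoe} showed that maximum entropy laws are minimax for the log score, and Gr\"unwald and Dawid \cite{gd} developed the general theory. Lemma~\ref{lem:test} is their saddle-point argument \cite[Sec.~2.1]{gd}, and our proof of Noise-DRPP is a direct application of it. That argument starts from a candidate density that meets the constraints. With a general continuation value no such candidate is at hand, and the proof of Theorem~\ref{thm:main} does not need one. Moment-based robust predictors for SDSs also appear in \cite{xuhe23}.

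\paragraph{Moment problems}
Bounding an expectation by a polynomial minorant is the duality principle of Isii \cite{isii}. Shapiro \cite{shapiro} treats it through the optimal value function, and Delage and Ye \cite{dy} apply it to the ambiguity set that \cite{xuhe} extends. Related statements describe admissible e-variables \cite{clerico,lrr}. Lemma~\ref{lem:minorant} is an instance of this principle. We prove it directly by the value function idea, without forming a dual program. The idea of finishing with the normalization of the pdf is taken from \cite[App.~C]{xuhe}.

\paragraph{Prediction under an unknown shift}
The normalized upper envelope in Theorem~\ref{thm:main} is analogous to Shtarkov's normalized maximum likelihood \cite{shtarkov}. Jog and Anantharam \cite{ja} and Feder and Polyanskiy \cite{fp} bound the entropy of a bounded variable plus a noise of small variance. In \cite{fp} the maximum tends to the entropy of a uniform law, which already points away from Gaussian predictors. We know of no earlier correction or alternative proof of the theorems of \cite{xuhe}.

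\section{Preliminaries}
Random variables are bold, and $\|\cdot\|$ is the Euclidean norm. Let $S^d$ be the symmetric $d\times d$ matrices, and let $\mathcal P_2$ be the probability measures on $\R^d$ with finite second moments. We write $\langle\rho,h\rangle=\int h\,\mathrm d\rho$ and use the same symbol for a pdf and its measure. A \emph{quadratic} is a polynomial of degree at most two. The entropy of $\N(\mu,\Sigma)$ is
\[
H(\Sigma)=\tfrac12\left[d\log(2\pi)+d+\log\det\Sigma\right].
\]
Two textbook facts are used.

\textbf{Gibbs' inequality.} If $g,p$ are positive pdfs whose logarithms are $g$-integrable, then $\langle g,\log p\rangle\le\langle g,\log g\rangle$. Equality holds only if $p=g$ almost everywhere (a.e.).

\textbf{Subgradients} \cite[Thms.~7.2, 23.4]{rock}\textbf{.} Let $\psi:\R^n\to[-\infty,\infty]$ be convex, finite at $0$, and less than $+\infty$ near $0$. Then some $\theta\in\R^n$ satisfies $\psi(u)\ge\psi(0)+\theta\cdot u$ for all $u$.

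\section{Problem Formulation}
\subsection{System and Predictor Model}
As in \cite{xuhe}, the state in $\R^d$ evolves by
\[
\boldsymbol x_{k+1}=f_k(\boldsymbol z_k)+\boldsymbol w_k,\qquad k=0,\dots,T-1,
\]
where $\boldsymbol z_k=(\boldsymbol x_k,\pi_k(\boldsymbol x_k))$ and $\pi$ is a fixed control policy. The predictor knows a nominal map $\bar f_k$ and nominal noise moments $\bar\mu_k,\bar\Sigma_k$. It selects a pdf from the set $\F$ of positive pdfs $p$ such that $|\log p(x)|\le C(1+\|x\|^2)$ for some $C$ and all $x$.

\subsection{Ambiguity Set}
Fix $k$ and $z$. We abbreviate $\bar\nu=\bar f_k(z)$, $\bar\mu=\bar\mu_k$ and $\bar\Sigma=\bar\Sigma_k$. The ambiguity is measured by nonnegative numbers $\gamma_0=\gamma_0(z)$, $\gamma_1$, $\gamma_2$ and $\gamma_3$.

\begin{definition}[Ambiguity set]
For a drift $\nu\in\R^d$, let $\I^\nu$ be the set of laws of $\nu+\boldsymbol w$ such that
\begin{equation}\label{eq:moments}
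\begin{gathered}
(\E\boldsymbol w-\bar\mu)^\top\bar\Sigma^{-1}(\E\boldsymbol w-\bar\mu)\le\gamma_1,\\
\gamma_3\bar\Sigma\preceq\E(\boldsymbol w-\bar\mu)(\boldsymbol w-\bar\mu)^\top\preceq\gamma_2\bar\Sigma .
\end{gathered}
\end{equation}
The ambiguity set of \cite[Def.~2]{xuhe} is $\I=\bigcup_{\nu\in\mathcal B}\I^\nu$, where $\mathcal B=\{\nu:\|\nu-\bar\nu\|^2\le\gamma_0\}$.
\end{definition}

\subsection{Problem of Interest}
The optimality condition concerns the maximizers in the Bellman equation, which we take as the definition of the value functions. Thus $V_T^*=0$ and
\begin{equation}\label{eq:bellman}
V_k^*(z)=\sup_{p\in\F}J(p),\qquad J(p)=\inf_{\rho\in\I}\langle\rho,\log p+W\rangle,
\end{equation}
where $W(x)=V_{k+1}^*(x,\pi_{k+1}(x))$. A pdf is \emph{optimal} if it attains this supremum. The \emph{one-step} objective is
\[
J_0(p)=\inf_{\rho\in\I}\langle\rho,\log p\rangle .
\]
It equals $J$ when $k=T-1$. For $T=1$, maximizing it is the whole DRPP problem.

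\begin{assumption}[Well-posedness]
We have $\bar\Sigma_k\succ0$, $\gamma_2>0$ and $\gamma_3\le\gamma_2$, and $W$ is Borel at each step.
\end{assumption}
These conditions are implicit in \cite{xuhe}. They make \eqref{eq:moments} and \eqref{eq:bellman} meaningful, and they place the nondegenerate Gaussian $\N(\nu+\bar\mu,\gamma_2\bar\Sigma)$ in $\I^\nu$.

The claim of \cite[Thm.~2]{xuhe} is that every optimal $\hat p_k$ satisfies
\begin{equation}\label{eq:claim}
\hat p_k(x)\propto\exp\{-x^\top\theta_1x-x^\top\theta_2-W(x)\}\quad\text{a.e.}
\end{equation}
for some $\theta_1\in S^d$ and $\theta_2\in\R^d$, and is Gaussian if $k=T-1$. This presupposes $V_k^*(z)>-\infty$, since otherwise every pdf in $\F$ is optimal.

\section{Main Methodology}
We first check that $W$ is bounded above. We then lower $\log\hat p_k+W$ to an envelope of quadratics without reducing the worst-case score. If this freed any probability mass, renormalizing would improve on the optimum.

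\subsection{An A Priori Bound}
\begin{lemma}[{Upper bound, \cite[Thm.~4]{xuhe}}]\label{lem:upper}
For all $k$ and $z$,
\[
V_k^*(z)\le-\sum_{t=k}^{T-1}H(\gamma_2\bar\Sigma_t).
\]
\end{lemma}
\begin{proof}
Take $\rho=\N(\bar\nu+\bar\mu,\gamma_2\bar\Sigma_k)$ in \eqref{eq:bellman}. Gibbs' inequality gives $V_k^*(z)\le-H(\gamma_2\bar\Sigma_k)+\sup V_{k+1}^*$. Now induct backward from $V_T^*=0$.
\end{proof}

\subsection{Optimality Condition}
Call a function $h$ \emph{$\nu$-safe} if $\langle\rho,h\rangle\ge0$ for all $\rho\in\I^\nu$.

\begin{lemma}[Quadratic minorant]\label{lem:minorant}
Let $h:\R^d\to[-\infty,\infty)$ be Borel, bounded above by a quadratic, and $\nu$-safe. Then $h\ge q$ everywhere for some $\nu$-safe quadratic $q$.
\end{lemma}
\begin{proof}
Let $\phi(x)=(x,xx^\top)\in\R^d\times S^d$. The constraints \eqref{eq:moments} say that $\langle\rho,\phi\rangle$ lies in a certain compact convex set $K$. Put
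\[
\psi(u)=\inf\{\langle\rho,h\rangle:\ \rho\in\mathcal P_2,\ \langle\rho,\phi\rangle\in K+u\}.
\]
Mixing measures shows that $\psi$ is convex, and $\psi(0)\ge0$ by hypothesis. Also $\psi<\infty$ near $0$, because $K$ contains the moments of a nondegenerate Gaussian, and all nearby points are again moments of Gaussians. Hence $\psi$ has a subgradient $\theta$ at $0$.

Let $m$ minimize $\theta\cdot m$ over $K$. Then $q(x)=\theta\cdot(\phi(x)-m)$ is $\nu$-safe. Taking $\rho$ to be the point mass at $x$ gives
\[
h(x)\ge\psi(\phi(x)-m)\ge\psi(0)+q(x)\ge q(x).\qedhere
\]
\end{proof}

\begin{theorem}[Optimality condition]\label{thm:main}
Let $v=V_k^*(z)>-\infty$ and let $\hat p_k$ be optimal.\\
i) There are $\nu$-safe quadratics $q_\nu$, one for each $\nu\in\mathcal B$, such that
\begin{equation}\label{eq:envelope}
\hat p_k(x)=\exp\Big\{v+\sup_{\nu\in\mathcal B}q_\nu(x)-W(x)\Big\}\quad\text{a.e.}
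\end{equation}
ii) If $\gamma_0(z)=0$, then \eqref{eq:claim} holds. If also $k=T-1$, then $\hat p_k$ is a.e.\ equal to a Gaussian pdf.
\end{theorem}
\begin{proof}
The function $h=\log\hat p_k+W-v$ is $\nu$-safe for each $\nu\in\mathcal B$. By Lemmas \ref{lem:upper} and \ref{lem:minorant}, there are $\nu$-safe quadratics $q_\nu\le h$. In particular, $W$ is finite.

Let $r$ be the right side of \eqref{eq:envelope}. It is Borel because $\sup_\nu q_\nu$ is lower semicontinuous, and
\[
\exp\{v+q_{\bar\nu}-\sup W\}\le r\le\hat p_k .
\]
Hence $Z=\int r\,\mathrm dx$ lies in $(0,1]$, and $r/Z\in\F$. Since each $q_\nu$ is $\nu$-safe,
\[
v\ge J(r/Z)\ge v-\log Z .
\]
So $Z=1$, and $r\le\hat p_k$ forces $r=\hat p_k$ a.e. This proves i).

If $\gamma_0(z)=0$, then $\mathcal B=\{\bar\nu\}$ and \eqref{eq:envelope} is \eqref{eq:claim}. If also $k=T-1$, then $W=0$, and a pdf with quadratic logarithm is Gaussian.
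\end{proof}

Conversely, if the right side of \eqref{eq:envelope} belongs to $\F$ for some $\nu$-safe quadratics $q_\nu$, then it scores at least $v$ and is optimal.

\begin{remark}
Our $\F$ is the set displayed in \cite[Def.~1]{xuhe}, whose wording also mentions continuity. If $\F$ is restricted to continuous pdfs and $W$ is continuous, the proof is unchanged, because $r$ is continuous. This is clear for $\gamma_0=0$. In general, let $h\le C(1+\|x\|^2)$. The nonnegative quadratics $C(1+\|x\|^2)-q_\nu$ have uniformly bounded means under $\N(\nu+\bar\mu,\gamma_2\bar\Sigma)$. They therefore have bounded integrals over the unit ball, hence bounded coefficients. So $\sup_\nu q_\nu$ is locally Lipschitz.
\end{remark}

\subsection{Failure Under Drift Ambiguity}
We now show that the envelope in \eqref{eq:envelope} cannot in general be replaced by one quadratic. The following test certifies optimality.

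\begin{lemma}[Saddle-point test]\label{lem:test}
Suppose that $g\in\F$ is an average of finitely many members of $\I$, and that $J_0(g)\ge\langle g,\log g\rangle$. Then $g$ maximizes $J_0$ over $\F$, uniquely up to null sets, and $J_0(g)=\langle g,\log g\rangle$.
\end{lemma}
\begin{proof}
For every $p\in\F$,
\begin{equation}\label{eq:chain}
J_0(p)\le\langle g,\log p\rangle\le\langle g,\log g\rangle\le J_0(g).
\end{equation}
The middle inequality is strict unless $p=g$ a.e.
\end{proof}

\begin{theorem}[Counterexample]\label{thm:cex}
Let $d=T=1$ and let $g$ be the bimodal pdf
\[
g(x)\propto\exp\{-x^2/2+|x|/4\}.
\]
Put $m=\langle g,|x|\rangle$ and $s=\langle g,x^2\rangle$. Take $\bar\nu=\bar\mu=0$, $\bar\Sigma=s-m^2$, $\gamma_0=m^2$, $\gamma_1=\gamma_3=0$ and $\gamma_2=1$. Then $g$ is the unique optimal pdf up to null sets, so \eqref{eq:claim} fails.
\end{theorem}
\begin{proof}
Conditioning $g$ on $x>0$ and on $x<0$ gives laws with means $\pm m$ and variance $\bar\Sigma$. They belong to $\I^{\pm m}$, and their average is $g$.

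Since $g$ is the standard normal pdf reweighted by an increasing function of $|x|$, we have $m\ge\sqrt{2/\pi}>1/2$. A law $\rho\in\I^\nu$ has mean $\nu$ and variance at most $\bar\Sigma$. For $|\nu|\le m$ this gives
\[
\langle\rho,x^2-\tfrac12|x|\rangle\le\bar\Sigma+\nu^2-\tfrac12|\nu|\le\bar\Sigma+m^2-\tfrac12m .
\]
The right side equals $\langle g,x^2-\frac12|x|\rangle$. Thus $\langle\rho,\log g\rangle\ge\langle g,\log g\rangle$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{remark}
The gap in \cite[Sec.~V]{xuhe} is the use of conic strong duality with $\nu$ among the variables. The second-moment constraint is not jointly convex in $(\nu,\rho)$, so that problem is not a conic linear program. The choice $\gamma_1=0$ above is only for convenience, as Theorem~\ref{thm:range} shows.
\end{remark}

\section{Value Function Upper Bound}
Each term of the bound in Lemma~\ref{lem:upper} is the exact one-step value for a known drift. This is the Noise-DRPP theorem, and its proof needs neither duality nor the optimality condition.

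\begin{theorem}[{Noise-DRPP, \cite[Thm.~3]{xuhe}}]\label{thm:noise}
Suppose that $\I=\I^{\bar\nu}$.\\
i) The maximizer of $J_0$ is $g=\N(\bar\nu+\bar\mu,\gamma_2\bar\Sigma)$, uniquely up to null sets.\\
ii) A law $\rho\in\I$ is a worst case for $g$ if and only if $M:=\E(\boldsymbol w-\bar\mu)(\boldsymbol w-\bar\mu)^\top$ equals $\gamma_2\bar\Sigma$.\\
iii) The optimal value is $-H(\gamma_2\bar\Sigma)$.
\end{theorem}
\begin{proof}
For every $\rho\in\I$,
\[
\langle\rho,\log g\rangle=-H(\gamma_2\bar\Sigma)+\tfrac12\operatorname{tr}\big[(\gamma_2\bar\Sigma)^{-1}(\gamma_2\bar\Sigma-M)\big].
\]
As $M\preceq\gamma_2\bar\Sigma$, the trace is nonnegative, and it vanishes exactly when $M=\gamma_2\bar\Sigma$. Since $g\in\I$, Lemma~\ref{lem:test} applies.
\end{proof}

\section{Value Function Lower Bound}
For $\gamma_0>0$, Gaussian predictors still provide a lower bound. We find the best one and then ask when it is optimal over all of $\F$.

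\subsection{The Best Gaussian Predictor}
Write $\bar\Sigma=Q\operatorname{diag}(\lambda_i)Q^\top$ with $Q$ orthogonal, and let $\bar\gamma_1=\min\{\gamma_1,\gamma_2\}$. For $\alpha,\beta\in\R_+^d$, define the concave functions
\[
s_i(\alpha,\beta)=\gamma_2\lambda_i+2\sqrt{\lambda_i\alpha_i\beta_i}+\beta_i .
\]
Let $(\alpha^*,\beta^*)$ solve the convex program
\begin{equation}\label{eq:program}
\begin{aligned}
\max_{\alpha,\beta\in\R_+^d}\ &\textstyle\sum_i\log s_i(\alpha,\beta)\\
\text{s.t. }\ &\textstyle\sum_i\alpha_i\le\bar\gamma_1,\quad\sum_i\beta_i\le\gamma_0 .
\end{aligned}
\end{equation}
Put $s_i^*=s_i(\alpha^*,\beta^*)$ and $\hat\Sigma=Q\operatorname{diag}(s_i^*)Q^\top$.

\begin{theorem}[Best Gaussian predictor]\label{thm:gauss}
Among all Gaussian pdfs, $J_0$ is uniquely maximized by $g=\N(\bar\nu+\bar\mu,\hat\Sigma)$, and $J_0(g)=-H(\hat\Sigma)$.
\end{theorem}
\begin{proof}
Translate and rotate so that $\bar\nu=\bar\mu=0$ and $Q=I$.

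\underline{Step I: the score of $g$.}
Let $\rho\in\I$ be the law of $\boldsymbol x=b+\boldsymbol w$, with drift $b$ and $a=\E\boldsymbol w$. Since $aa^\top\preceq\E\boldsymbol w\boldsymbol w^\top\preceq\gamma_2\bar\Sigma$, we have $a^\top\bar\Sigma^{-1}a\le\bar\gamma_1$. So $\alpha_i=a_i^2/\lambda_i$ and $\beta_i=b_i^2$ are feasible for \eqref{eq:program}, and $\E\boldsymbol x_i^2\le s_i:=s_i(\alpha,\beta)$. Concavity and optimality give
\[
\textstyle\sum_i\log\big((1-t)s_i^*+ts_i\big)\le\sum_i\log s_i^*,\qquad 0\le t\le1 .
\]
Differentiating at $t=0$ yields $\sum_is_i/s_i^*\le d$. Therefore $J_0(g)\ge-H(\hat\Sigma)=\langle g,\log g\rangle$.

\underline{Step II: other Gaussians.}
For $\epsilon\in\{\pm1\}^d$, put $a_i=\epsilon_i\sqrt{\lambda_i\alpha_i^*}$ and $b_i=\epsilon_i\sqrt{\beta_i^*}$. The possibly degenerate law
\[
\rho_\epsilon=\N(a+b,\ \gamma_2\bar\Sigma-aa^\top)
\]
belongs to $\I^b$ and has second moment $\gamma_2\bar\Sigma+ab^\top+ba^\top+bb^\top$. Averaging over $\epsilon$ cancels the mean and the off-diagonal entries. The average thus has the same first two moments as $g$. If $p$ is Gaussian, then $\log p$ is quadratic, so $J_0(p)\le\langle g,\log p\rangle$. The chain \eqref{eq:chain} finishes the proof.
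\end{proof}

Eig-DRPP requires $\hat\Sigma$ to share the eigenvectors of $\bar\Sigma$. Theorem~\ref{thm:gauss} shows that this restriction costs nothing among Gaussians.

\begin{corollary}[Lower bound and optimality gap]
Suppose that $\gamma_0(z)\le\Gamma_0$ for all $z$. Let $\hat\Sigma_t$ be obtained from \eqref{eq:program} with $\bar\Sigma_t$ and $\Gamma_0$. Then
\[
V_k^*(z)\ge-\sum_{t=k}^{T-1}H(\hat\Sigma_t).
\]
The predictors $\N(\bar f_t(z_t)+\bar\mu_t,\hat\Sigma_t)$ guarantee this score. Their optimality gap is at most $\sum_{t=k}^{T-1}[H(\hat\Sigma_t)-H(\gamma_2\bar\Sigma_t)]$.
\end{corollary}
\begin{proof}
Replacing $\gamma_0(z)$ by $\Gamma_0$ enlarges $\I$. So these predictors score at least $-H(\hat\Sigma_t)$ at step $t$ from every state. Induct backward in \eqref{eq:bellman} and compare with Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}
The value in \cite[Thm.~5]{xuhe}, on which \cite[Thm.~6]{xuhe} rests, is not a valid guarantee in general. Take $\bar\Sigma=\operatorname{diag}(1,4)$ and $\gamma_0=\gamma_1=\gamma_2=1$. Program $\mathbf P_3$ of \cite{xuhe} minimizes
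\[
\textstyle\sum_i(\log\hat\lambda_i+\lambda_i/\hat\lambda_i)+\max\{3/\hat\lambda_1,\,5/\hat\lambda_2\}.
\]
Bounding the maximum below by the average with weights $11/15$ and $4/15$ shows that the solution is $\hat\Lambda=\operatorname{diag}(16/5,16/3)$. The maximum then equals $15/16$. It is meant to bound $2a^\top\hat\Lambda^{-1}b+b^\top\hat\Lambda^{-1}b$ over all admissible $a,b$. However, $a=(5,12)/\sqrt{61}$ and $b=(1,1)/\sqrt2$ are admissible and give $(4+\sqrt{122})/16>15/16$.
\end{remark}

\subsection{Range of Gaussian Optimality}
\begin{theorem}[Gaussian optimality]\label{thm:range}
Let $g$ be the pdf of Theorem~\ref{thm:gauss}.\\
i) There is $\delta_d>0$, depending only on $d$, with the following property. If $\gamma_1+\gamma_0/\min_i\lambda_i\le\delta_d\gamma_2$, then $g$ maximizes $J_0$ over $\F$, uniquely up to null sets.\\
ii) Let $d=1$ and $\gamma_0>0$, and put $A=(\bar\gamma_1\bar\Sigma)^{1/2}$ and $B=\gamma_0^{1/2}$. The same conclusion holds if
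\begin{equation}\label{eq:threshold}
(A+B)^2\le\frac2\pi\left(\gamma_2\bar\Sigma+2AB+B^2\right).
\end{equation}
If \eqref{eq:threshold} fails, then no Gaussian maximizes $J_0$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:range}.
\end{proof}

Condition \eqref{eq:threshold} always fails for large $\gamma_0$. If $\gamma_1\ge2\gamma_2/\pi$, it fails for every $\gamma_0>0$. Hence small drift ambiguity alone does not make a Gaussian optimal.

\section{Conclusion}
The optimality condition for DRPP follows from a quadratic minorant and the normalization of a pdf. A known drift gives the exponential family of \cite{xuhe}. An uncertain drift gives an envelope of quadratics, which need not be a single quadratic. Noise-DRPP, the best Gaussian predictor and both value bounds follow from Gibbs' inequality without any dual program. We have not determined the exact range of Gaussian optimality for $d\ge2$.

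\appendices
\section{Proof of Theorem \ref{thm:range}}\label{app:range}
\begin{proof}
Keep the coordinates and the laws $\rho_\epsilon$ from the proof of Theorem~\ref{thm:gauss}, where we showed that $J_0(g)\ge\langle g,\log g\rangle$. Any law with the same first two moments as $\rho_\epsilon$ belongs to $\I$. By Lemma~\ref{lem:test}, $g$ is the unique maximizer as soon as it is an average of such laws.

\underline{Step I: part i).}
Suppose that $\gamma_1+\gamma_0/\min_i\lambda_i\le\delta\gamma_2$ with $\delta\le1$. In the variable $y=\hat\Sigma^{-1/2}x$, the pdf $g$ becomes the standard normal pdf $\varphi$. Since $\hat\Sigma\succeq\gamma_2\bar\Sigma$, the vectors $\tilde a=\hat\Sigma^{-1/2}a$ and $\tilde b=\hat\Sigma^{-1/2}b$ have norm at most $\sqrt\delta$. Under $\rho_\epsilon$ we have $\E\boldsymbol y=\tilde a+\tilde b$, $\E\boldsymbol y_i^2=1$, and
\[
\E\boldsymbol y_i\boldsymbol y_j=\tilde a_i\tilde b_j+\tilde b_i\tilde a_j+\tilde b_i\tilde b_j,\qquad i\ne j.
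\]
So the moments of order at most two differ from those of $\varphi$ by a vector $\Delta_\epsilon$ whose entries are at most $3\sqrt\delta$ in absolute value. Moreover, $\sum_\epsilon\Delta_\epsilon=0$.

Let $D$ be the unit ball. Consider the linear map that sends a quadratic $q$ to the moments of order at most two of $q\mathbf 1_D\,\mathrm dy$. It is invertible, because its matrix is the Gram matrix of the monomials on $D$. Let $q_\epsilon$ be the preimage of $\Delta_\epsilon$. Then $\sum_\epsilon q_\epsilon=0$, and $|q_\epsilon|\le C_d\sqrt\delta$ on $D$ for a constant $C_d$ depending only on $d$. Once $C_d\sqrt\delta\le\min_D\varphi$, each $\varphi+q_\epsilon\mathbf 1_D$ is a pdf with the moments of $\rho_\epsilon$, and these pdfs average to $\varphi$.

\underline{Step II: part ii) when \eqref{eq:threshold} holds.}
Here $g=\N(0,s)$ with $s=\gamma_2\bar\Sigma+2AB+B^2$. Put $m=A+B$ and $m_0=\langle g,|x|\rangle=\sqrt{2s/\pi}$, so that \eqref{eq:threshold} reads $m\le m_0$. The two pdfs
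\[
g(x)\Big(1\pm\frac{m}{m_0}\operatorname{sgn}x\Big)
\]
have means $\pm m$ and second moment $s$, as do $\rho_{\pm1}$. Their average is $g$.

\underline{Step III: part ii) when \eqref{eq:threshold} fails.}
Let $m>m_0$. Take any $\rho\in\I$, with drift $b$ and noise mean $a$. Then $|a|\le A$, $|b|\le B$ and $|a+b|\le\E|\boldsymbol x|$. Hence $\E\boldsymbol x^2\le s$, and also
\begin{align*}
\E\boldsymbol x^2&\le\gamma_2\bar\Sigma+ab+b(a+b)\\
&\le\gamma_2\bar\Sigma+AB+B\,\E|\boldsymbol x|=s+B(\E|\boldsymbol x|-m).
\end{align*}
For $0\le t\le B/(2s)$, a convex combination of these two bounds gives
\[
\E\boldsymbol x^2\le s+2st(\E|\boldsymbol x|-m).
\]
The pdf $p_t\propto g\,e^{t|x|}$ belongs to $\F$ and therefore satisfies
\begin{align*}
J_0(p_t)&\ge-H(s)+tm-\log\langle g,e^{t|x|}\rangle\\
&=J_0(g)+t(m-m_0)+O(t^2).
\end{align*}
For small $t>0$ it scores strictly more than $g$. By Theorem~\ref{thm:gauss}, it then scores strictly more than every Gaussian.
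\end{proof}

\end{document}
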